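# EXACT FINITE-STEP EQUIVALENCE: A SHORT PROOF OF LOCAL EXISTENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Near a minimizer, a nonlinear change of coordinates can turn each step of mirror descent into a Euclidean gradient step of the same size. Anonymous (2027) proved existence and uniqueness of such coordinates for an analytic objective and regularizer whose Hessians are proportional at the minimizer. We give a shorter, more elementary proof of the full theorem. The idea is to treat the reparameterized objective as a second unknown, so that no derivative of the coordinate map appears in the equations. Two explicit formulas then determine the Taylor coefficients, and one induction proves convergence. The same argument also covers an open set of nonproportional Hessians.

## 1 INTRODUCTION

Mirror descent (Nemirovsky & Yudin, 1983; Beck & Teboulle, 2003) adapts a gradient step to a regularizer $R$. Another way to alter the step is to substitute $x=q(u)$ in the objective $f$ and run ordinary gradient descent in $u$. When do these two procedures produce the same iterates?

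For the corresponding flows, conditions for equivalence are known (Amid & Warmuth, 2020; Li et al., 2022). For finite steps, Ghai et al. (2022) bound the discrepancy between the two updates. Wang & Garg (2026) identify mirror descent on a positive-definite quadratic with gradient descent on a different objective, built from the conjugate of $R$. Exact equivalence with the objective $f\circ q$ is the subject of the main existence theorem of Anonymous (2027, Theorem 2). Its proof, the only earlier one we know, is a contraction argument for $q^{-1}$ in a Banach space of power series.

We prove that theorem by solving for the pair

$$(q,\ f\circ q).$$

Section 2 explains why this choice helps. Section 3 compares the two proofs and credits the ideas we reuse. Section 4 concludes. Appendix A contains the formal statements and complete proofs.

## 2 FINITE-STEP EQUIVALENCE

Write one mirror step of size $\eta$ as

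$$m(x)=(\nabla R)^{-1}\big(\nabla R(x)-\eta\nabla f(x)\big).$$

The map $q$ carries the Euclidean step for $f\circ q$ to this step when

$$q\big(u-\eta\,Dq(u)^T\nabla f(q(u))\big)=m(q(u)).\tag{1}$$

Suppose that $R$ and $f$ are analytic, that $x_0$ is a stationary point of $f$, and that $\nabla^2f(x_0)=c\,\nabla^2R(x_0)$ with $c>0$ and $0<\eta c<1$. The theorem says that (1) has exactly one analytic solution near $u=0$ with $q(0)=x_0$ and $Dq(0)=\nabla^2R(x_0)^{-1/2}$.

### 2.1 Why the objective should be a second unknown

The obstacle in (1) is $Dq$. Differentiation multiplies the size of a degree-$n$ term by $n$, and a recursion that loses such a factor at every degree can produce a divergent series.

However, $Dq$ enters only through the gradient of the scalar function $g=\eta f\circ q$. Equation (1) is therefore equivalent to

$$q\circ(\mathrm{id}-\nabla g)=m\circ q,\qquad g=\eta f\circ q.\tag{2}$$

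Neither equation differentiates $q$. The only derivative is $\nabla g$, and Euler's identity controls it: a homogeneous polynomial $h$ of degree $n+1$ satisfies $u\cdot\nabla h=(n+1)h$. We take the inner product of the first equation with $u$ and eliminate the current coefficient of $q$ using the second. This gives each Taylor term of $g$ with a divisor at least as large as its degree. We can then bound $q$ and $\nabla g$ together, with no loss.

## 3 RELATING THE TWO PROOFS

Several ingredients come from Anonymous (2027): the affine normalization, the coefficient norm, the use of Euler's identity, and uniqueness by comparison of Taylor terms. The two divisors in our recursion are, up to a constant factor, the eigenvalues of the linear operator in that paper, which also observes that the growing one offsets a derivative. Proving convergence of a formal solution by bounding its coefficients is the majorant method of Cauchy and Poincaré (see Ilyashenko & Yakovenko, 2008, Section 5). Rescaling to make the nonlinear terms small is also standard (see Cabré et al., 2005).

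Our contribution is the formulation (2) and the short argument it permits. Table 1 shows what it removes.

Table 1: **Steps in the two proofs.**

| Step | Anonymous (2027) | This paper |
|---|---|---|
| Equation | Pass to $q^{-1}$ and regroup its derivatives into a gradient term and a term evaluated at $m(x)$ | Substitute into (2) |
| Linear part | Two families of projections and two bounds on an inverse operator | Eliminate one unknown from two equations |
| Nonlinear part | Bounds on compositions, on the derivative of a composition, and on Lipschitz constants | One size bound, with no derivative or Lipschitz estimate |
| Existence | Banach contraction with radius-dependent constants | Induction on the degree with one explicit threshold |
| Uniqueness | Separate argument | Part of the recursion |

## 4 DISCUSSION AND CONCLUSION

Once the reparameterized objective is kept as an unknown, local finite-step equivalence reduces to an elementary recursion. Proportionality of the Hessians makes the recursion especially short, but Appendix A.2 shows that it can be relaxed. The results remain local and analytic, and the step size is fixed. We do not address how the neighborhood behaves as $\eta\to0$.

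## A MATHEMATICAL FOUNDATIONS

We first prove the existence theorem and then relax its Hessian assumption. Beyond elementary operations on power series, we use only the analytic inverse function theorem: an analytic map with invertible derivative at a point has an analytic local inverse there. In particular, $(\nabla R)^{-1}$ denotes the local inverse sending $\nabla R(x_0)$ to $x_0$.

### A.1 Local Existence and Uniqueness

For a scalar- or vector-valued formal power series $v$ in $u\in\mathbb R^d$, let $v_n$ be its homogeneous part of degree $n$. Let $\|v\|$ be the sum of the absolute values of all its coefficients, over all components. Then $\|v\|=\sum_n\|v_n\|$, and

$$\|v\cdot w\|\le\|v\|\,\|w\|,\qquad \|u\cdot v\|\le\|v\|,\qquad \|\nabla s_n\|=n\|s_n\|\quad\text{for scalar }s.$$

The first inequality also holds for products of scalar series. Each of these facts is checked on monomials.

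**Theorem 1** (Exact local coordinates; Anonymous, 2027, Theorem 2)**.** *Let $R$ and $f$ be real analytic near $x_0\in\mathbb R^d$, and assume*

$$M_0=\nabla^2R(x_0)\succ0,\qquad \nabla f(x_0)=0,\qquad \nabla^2f(x_0)=cM_0,\qquad c>0.$$

*Fix $\eta$ with $0<\eta c<1$. Then (1) has a real-analytic solution $q$ near $0$ with*

$$q(0)=x_0,\qquad Dq(0)=M_0^{-1/2},$$

*and any two such solutions agree near $0$. For every sufficiently small ball $U$ centered at $0$, the map $q:U\to q(U)$ is a diffeomorphism, the Euclidean step maps $U$ into itself, and the mirror step maps $q(U)$ into itself.*

*Proof.* We write (1) as a pair of equations, solve the pair degree by degree, and bound the partial sums of the solution. The constants are

$$\delta=\eta c,\qquad \lambda=1-\delta,\qquad K=\frac{2}{\lambda\delta},\qquad \varepsilon=\frac{\delta}{2K}<\delta.$$

**Normalization.** Subtract $f(x_0)$ from $f$. For $\rho>0$, substitute $x=x_0+\rho M_0^{-1/2}\tilde x$ and $u=\rho\tilde u$, and divide $R$ and $f$ by $\rho^2$. By the chain rule, both updates keep their form and their step size. After dropping the tildes, the conditions on $q$ become $q(0)=0$ and $Dq(0)=I$, and

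$$m(x)=\lambda x+\mu(x),\qquad \eta f(x)=\delta\big(\tfrac12|x|^2+\varphi(x)\big).$$

Here $\mu$ and $\varphi$ are convergent series of order at least two and three, respectively. Their degree-$n$ coefficients scale as $\rho^{n-1}$ and $\rho^{n-2}$, so we can fix $\rho$ small enough that

$$\|\mu(2u)\|+\|\varphi(2u)\|\le\varepsilon^2/2.\tag{3}$$

**The two equations.** Write

$$q(u)=u+r(u),\qquad \eta f(q(u))=\tfrac\delta2|u|^2+s(u),$$

with $r$ of order at least two and $s$ of order at least three. The Euclidean step is $u\mapsto\lambda u-\nabla s(u)$. Equation (1) and the definition of $s$ become

$$\begin{aligned}
\nabla s+\lambda r-r(\lambda u)&=A, &\qquad A&:=r(\lambda u-\nabla s)-r(\lambda u)-\mu(u+r),\\
s/\delta-u\cdot r&=B, &\qquad B&:=\tfrac12|r|^2+\varphi(u+r).
\end{aligned}\tag{4}$$

From now on we regard $r$ and $s$ as independent unknowns in (4).

**The recursion and uniqueness.** For $n\ge2$, the parts $A_n$ and $B_{n+1}$ depend only on the pairs $(r_k,s_{k+1})$ with $k<n$. Indeed, every term of $r_k(\lambda u-\nabla s)-r_k(\lambda u)$ contains a component of some $\nabla s_{j+1}$, and any term that does so has degree at least $k+j-1>\max(k,j)$. A term involving $r_k$ has degree at least $k+1$ in $\mu(u+r)$ and at least $k+2$ in $B$.

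Put $\alpha_n=\lambda-\lambda^n$, so that $\lambda\delta\le\alpha_n\le1$. Degree by degree, (4) reads

$$\nabla s_{n+1}+\alpha_nr_n=A_n,\qquad s_{n+1}/\delta-u\cdot r_n=B_{n+1}.$$

Take the inner product of the first equation with $u$ and add $\alpha_n$ times the second. Since $u\cdot\nabla s_{n+1}=(n+1)s_{n+1}$ and $\alpha_n\ne0$, the pair is equivalent to

$$s_{n+1}=\frac{u\cdot A_n+\alpha_nB_{n+1}}{n+1+\alpha_n/\delta},\qquad r_n=\frac{A_n-\nabla s_{n+1}}{\alpha_n}.\tag{5}$$

Thus (4) has exactly one formal solution, and its coefficients are real. This proves uniqueness.

The first formula in (5) gives $\|\nabla s_{n+1}\|=(n+1)\|s_{n+1}\|\le\|A_n\|+\|B_{n+1}\|$. The second then gives

$$\max\big(\|r_n\|,\|\nabla s_{n+1}\|\big)\le K\big(\|A_n\|+\|B_{n+1}\|\big).\tag{6}$$

**Convergence.** We show by induction on $N\ge2$ that the polynomials

$$\bar r=\sum_{2\le n<N}r_n,\qquad \bar s=\sum_{2\le n<N}s_{n+1}$$

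satisfy $\|\bar r\|\le\varepsilon$ and $\|\nabla\bar s\|\le\varepsilon$. For $N=2$ both vanish. Assume the bounds for $N$, and let $\bar A,\bar B$ be the right-hand sides of (4) formed from $\bar r,\bar s$.

Expanding each monomial of $\bar r$ gives

$$\|\bar r(\lambda u-\nabla\bar s)-\bar r(\lambda u)\|\le\sum_{2\le n<N}\|r_n\|\big((\lambda+\varepsilon)^n-\lambda^n\big)\le\frac{\varepsilon^2}{\delta}.$$

The last step uses $(\lambda+\varepsilon)^n-\lambda^n\le(\varepsilon/\delta)(1-\lambda^n)$, which is convexity of $t^n$ on the interval $[\lambda,1]$ of length $\delta$. Each component of $u+\bar r$ has norm at most $2$, so (3) gives $\|\mu(u+\bar r)\|+\|\varphi(u+\bar r)\|\le\varepsilon^2/2$. The remaining term, $\frac12|\bar r|^2$, has norm at most $\varepsilon^2/2$. Hence

$$K\big(\|\bar A\|+\|\bar B\|\big)\le K\Big(\frac{\varepsilon^2}{\delta}+\varepsilon^2\Big)\le\frac{2K\varepsilon^2}{\delta}=\varepsilon.$$

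For $n\le N$ we have $A_n=\bar A_n$ and $B_{n+1}=\bar B_{n+1}$, since these depend only on earlier pairs. Summing (6) over $2\le n\le N$ therefore proves the bounds for $N+1$.

It follows that $\|r\|\le\varepsilon$ and $\|s\|\le\|\nabla s\|\le\varepsilon$. Both series converge absolutely on $[-1,1]^d$, so the formal identities (4) hold as identities of analytic functions near $0$. Thus $q=\mathrm{id}+r$ solves (1).

**Domains.** Since $Dq(0)=I$, the map $q$ is a diffeomorphism on every sufficiently small ball $U$ centered at $0$. The Euclidean step $G(u)=\lambda u+O(|u|^2)$ maps every sufficiently small such ball into itself. By (1), $m(q(U))=q(G(U))\subset q(U)$. Undoing the normalization completes the proof. □

Uniqueness can fail at the endpoint $\eta c=1$, where every $\alpha_n$ vanishes. For example, take $d=2$, $R=f=\frac12|x|^2$ and $\eta=1$, and let $q$ rotate $u$ through an angle equal to its first coordinate. Then $f\circ q=f$, so both updates send every point to $0$. This map and the identity both solve (1), with the same value and derivative at the origin.

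### A.2 Nonproportional Hessians

The convergence argument needs only the bound (6) and a contracting diagonal linear part. Solving for one monomial at a time gives (6) under an open condition on the Hessians. This extension is not used in the proof of Theorem 1.

**Proposition 2** (Exact local coordinates without proportionality)**.** *Let $R$ and $f$ be real analytic near $x_0$, with $M_0=\nabla^2R(x_0)\succ0$ and $\nabla f(x_0)=0$. Suppose the eigenvalues $\lambda_1,\dots,\lambda_d$ of $I-\eta M_0^{-1}\nabla^2f(x_0)$ lie in $(0,1)$ and satisfy*

$$\gamma:=\min_i\lambda_i-\big(\max_i\lambda_i\big)^2>0.$$

*Then all conclusions of Theorem 1 hold.*

*Proof.* Set $\lambda=\max_i\lambda_i$, $\delta=1-\lambda$, $K=2/(\gamma^2\delta)$ and $\varepsilon=\delta/(2K)$. Normalize as before, also applying a common orthogonal change to $x$ and $u$, so that

$$m(x)=\Lambda x+\mu(x),\qquad \eta f(x)=\tfrac12x\cdot Hx+\varphi(x),\qquad \Lambda=\operatorname{diag}(\lambda_i),\quad H=I-\Lambda.$$

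Choose $\rho$ so that (3) holds. With $q=u+r$ and $\eta f\circ q=\frac12u\cdot Hu+s$, the two equations are

$$\begin{aligned}
\nabla s+\Lambda r-r(\Lambda u)&=A:=r(\Lambda u-\nabla s)-r(\Lambda u)-\mu(u+r),\\
s-Hu\cdot r&=B:=\tfrac12r\cdot Hr+\varphi(u+r).
\end{aligned}$$

Again $A_n$ and $B_{n+1}$ depend only on earlier pairs.

Fix a multi-index $\beta$ with $|\beta|=n+1\ge3$, and let $\sigma$ and $b$ be the coefficients of $u^\beta$ in $s$ and $B$. For each $i$ with $\beta_i>0$, let $y_i$ and $a_i$ be the coefficients of $u^{\beta-e_i}$ in the $i$th components of $r$ and $A$. Each coefficient of $r_n$ or $A_n$ belongs to exactly one $\beta$. The equations for this $\beta$ are

$$\beta_i\sigma+\kappa_iy_i=a_i,\qquad \sigma-\sum_i(1-\lambda_i)y_i=b,$$

where $\kappa_i=\lambda_i-\lambda_i^{-1}\prod_j\lambda_j^{\beta_j}$ lies in $[\gamma,1]$. Eliminating the $y_i$ gives

$$\Big(1+\sum_i\frac{(1-\lambda_i)\beta_i}{\kappa_i}\Big)\sigma=b+\sum_i\frac{(1-\lambda_i)a_i}{\kappa_i}.$$

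The factor on the left is at least $(n+1)\delta$, so there is exactly one solution. With $E=|b|+\sum_i|a_i|$, it satisfies

$$(n+1)|\sigma|\le\frac{E}{\gamma\delta},\qquad \sum_i|y_i|\le\frac{E+(n+1)|\sigma|}{\gamma}\le KE.$$

Summing over $\beta$ gives (6). The entries of $\Lambda$ lie in $[0,\lambda]$ and those of $H$ lie in $[0,1]$. The convergence and domain arguments of Theorem 1 therefore apply with $\Lambda u$ in place of $\lambda u$ and $\bar r\cdot H\bar r$ in place of $|\bar r|^2$. □
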